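# Induced Gradient Diversity: How Many Rounds Can Noise Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. showed that dropout, Langevin noise and quantization increase gradient diversity, which lets mini-batch SGD use larger batches. They left open whether this gain can outweigh the added noise. We determine how many communication rounds such mechanisms can save on a convex problem.

For every $\alpha>0$, we construct smooth, strongly convex problems of condition number $\kappa$ on which mini-batch SGD needs $\Omega(\kappa)$ rounds for every batch-size and constant step-size. With dropout, $O(\kappa^\alpha\log\kappa)$ rounds suffice, in mean square and from every starting point. We also prove a limit that holds for every unbiased mechanism on every convex problem. If the error never exceeds its initial value by more than a constant factor, the speedup is at most quadratic. Dropout attains this limit in dimension four. For step-sizes up to the inverse smoothness, we give the trade-off between speedup, overshoot and injected noise, and show that Langevin noise attains it up to constants.

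## 1 Introduction

In distributed mini-batch SGD, every iteration costs one round of communication. Larger batches reduce the number of rounds only up to a point. Yin, Pananjady, Lam, Papailiopoulos, Ramchandran and Bartlett [15] located that point through *gradient diversity*, a measure of how much the individual gradients disagree. They also showed that dropout, Langevin noise and quantization increase diversity, and called these *diversity-inducing mechanisms*.

As they observe, the mechanisms also add noise, so there is a trade-off. Their convergence theorems cannot settle it in favor of the mechanisms. The number of rounds in those theorems is proportional to a bound on the second moment of the batch-averaged gradient, and unbiased noise can only increase that moment. On a quadratic objective there is indeed no gain, because the expected iterate follows gradient descent. One might expect the same on all convex problems, which have no saddle points or spurious minima to escape.

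We therefore ask: *Can induced diversity reduce the number of rounds below what exact gradients require, and by how much?*

**Our Contributions:** We show that it can. With a fixed dropout rate and step-size, and without momentum, SGD can converge in $\kappa^\alpha$ rounds, up to logarithms, on a problem where the best constant-step gradient descent needs $\kappa$. The exponent $\alpha>0$ is arbitrary, and one problem works for all batch-sizes.

We then find the cost of a speedup. If the mean step-size is at most the inverse smoothness, a speedup by a large factor $S$ requires a total noise variance of order $S$ times the squared initial error. A more than quadratic speedup requires the iterates first to move far from the solution, and this holds for all step-sizes. Matching examples show that both statements are sharp.

These are comparisons on individual problems. Quadratics rule out a worst-case improvement over the whole smooth convex class.

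## 2 Related work

**Mini-batch SGD.** Critical batch-sizes have been studied through gradient diversity [5, 15], under interpolation [9], and for momentum methods on quadratics [7, 11]. In these analyses, as in that of quantized SGD [1], noise is a cost. Dropout in the sense of [15] is a form of parallel coordinate descent [13]. Coordinate methods save work by making iterations cheaper, whereas our examples reduce the number of iterations.

**Acceleration without momentum.** Altschuler and Parrilo obtain about $\kappa^{0.79}$ iterations with a step-size schedule [2]. For separable functions, they obtain the $\sqrt\kappa$ rate almost surely with random step-sizes [3]. Wu, Marion and Bartlett [14] obtain $\widetilde O(\sqrt\kappa)$ iterations for regularized logistic regression with a large constant step-size. These are the closest results we know. Our guarantees are in mean square, and our baseline already uses the best constant step-size, however large. We are not aware of an earlier bound on the speedup available to arbitrary unbiased noise.

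**Noise-induced drift and growth conditions.** Fluctuations in sharp directions are known to cause drift in flat directions, both for noisy SGD [4, 8] and at the edge of stability [6]. Our examples use this idea inside a convex function. That function is a rescaled box-norm [10], squared. Necoara, Nesterov and Glineur [12] showed that linear convergence of gradient descent forces quadratic growth. Our limit follows from a version of this principle for several noisy steps.

## 3 Problem Setup

We minimize a differentiable convex function $F=\frac1n\sum_i f_i$ over $\mathbb R^d$, with minimizer $w^*$. Norms are Euclidean. In each round, mini-batch SGD draws $B$ indices uniformly with replacement and sets
$$w_{k+1}=w_k-\gamma\sum_{j=1}^B g_{s_j}(w_k).$$
Without a mechanism, $g_i=\nabla f_i$. The mechanisms of [15] are as follows, with fresh randomness for every sampled gradient.

- *Dropout* sets each coordinate of $\nabla f_i$ to zero independently with probability $p$.
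- *Langevin noise* adds an isotropic Gaussian vector to $\nabla f_i$.
- *Quantization* replaces $\nabla f_i$ by an unbiased random rounding.

In each case,
$$w_{k+1}=w_k-\eta\nabla F(w_k)+\xi_k,\qquad \mathbb E[\xi_k\mid\text{past}]=0. \tag{1}$$
The *mean step-size* is $\eta=\gamma B(1-p)$ for dropout and $\eta=\gamma B$ otherwise. We call any rule of the form (1), with a fixed $\eta>0$, an *unbiased method*. Its noise may depend on the time, the starting point and the whole history.

**Definition 1 (halving, overshoot and noise budget).** A method halves in $K$ rounds, with overshoot $C\ge1$ and noise budget $V$, if for every $w_0$, writing $R=\|w_0-w^*\|$,
$$\mathbb E\|w_K-w^*\|^2\le \frac{R^2}4,\qquad \max_{k\le K}\mathbb E\|w_k-w^*\|^2\le C^2R^2,\qquad \sum_{k<K}\mathbb E\|\xi_k\|^2\le VR^2 .$$
We write $K_{\rm GD}$ for the least $K$ in which gradient descent halves, over all constant step-sizes.

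In our examples $f_1=\dots=f_n=F$ and $w^*=0$. Gradient diversity is then as small as possible, and mini-batch SGD without a mechanism is gradient descent for every $B$. We split $w$ into orthogonal blocks $(y,q,x)$, where $y$ is a scalar. Let $\bar x$ be the component of $x$ along the all-ones direction.

**Definition 2 ($\kappa$-hard).** $F$ is $\kappa$-hard, with constant $c$, if it is $\lambda$-strongly convex and $\beta$-smooth with $\beta/\lambda=\kappa$, and if for each constant step-size gradient descent satisfies one of the following for all $w_0$ and $k$:
$$|\bar x_k|\ge|\bar x_0|\qquad\text{or}\qquad |y_k|\ge e^{-ck/\kappa}\big(|y_0|-c\kappa^{-1/3}\|q_0\|\big).$$

The constant $c$ will never depend on $\kappa$. Starting on the $\bar x$-axis or the $y$-axis shows that a $\kappa$-hard function has $K_{\rm GD}=\Omega(\kappa)$.

In the dropout examples $q$ has bounded dimension. There, from a $1-o(1)$ fraction of the unit sphere, gradient descent needs $\Omega(\kappa\log(1/\epsilon))$ rounds to reach error $\epsilon\to0$. This holds even if the step-size is tuned to the starting point.

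## 4 Diversity-inducing Mechanisms and Convergence

**Theorem 1 (informal).** On a convex problem, an unbiased mechanism with bounded overshoot can reduce $K_{\rm GD}$ rounds to order $\sqrt{K_{\rm GD}}$, and no further. With polynomial overshoot, any positive power of $K_{\rm GD}$ is attainable. Dropout achieves both.

### 4.1 Limits on the Speedup

**Theorem 2 (all unbiased mechanisms).** Suppose that an unbiased method halves on $F$ in $K$ rounds, with overshoot $C$ and noise budget $V$.

(a) If $F$ is $\beta$-smooth and $\eta\le1/\beta$, then
$$K_{\rm GD}\le24K(1+V)\qquad\text{and}\qquad K_{\rm GD}\le48C^2K^2 .$$

(b) For any $\eta$, and without smoothness, $K_{\rm GD}\le46C^3K^2$.

(c) If $F$ is quadratic, then $K_{\rm GD}\le K$.

We prove Theorem 2 in Appendix A.

**Remark.** Yin et al. ask for further mechanisms that improve diversity. Theorem 2 applies to every such mechanism that preserves the mean gradient, up to a fixed positive factor. Part (c) covers the instance used in their lower bound, which is quadratic.

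### 4.2 A Convex Function on Which Noise Helps

For $0<a<1$, $y\in\mathbb R$ and a vector $q$, define
$$\Phi(y,q)=\frac12\min_{\theta\in[a^2,1]}\Big\{(1+\theta)\|q\|^2+(1+1/\theta)\,a^2y^2\Big\}.$$
This is a smooth version of $\frac12(\|q\|+a|y|)^2$.

**Lemma 1.** $\Phi$ is convex and $2$-smooth. Let $\theta$ be the point of $[a^2,1]$ nearest to $a|y|/\|q\|$, with $\theta=1$ if $q=0$. Then
$$\partial_y\Phi=a^2(1+1/\theta)\,y,\qquad\nabla_q\Phi=(1+\theta)\,q,$$
and
$$\min\{a|y|,\|q\|\}\le\theta\|q\|\le a|y|+a^2\|q\|,\qquad \min\{a\|q\|,|y|\}\le\frac{a^2|y|}{\theta}\le a\|q\|+a^2|y|. \tag{2}$$

We prove Lemma 1 in Appendix B.

Gradient descent with a moderate step-size quickly shrinks $q$. The force on $y$ is then only of order $a^2|y|$. If noise keeps $q$ large, that force is of order $\min\{a\|q\|,|y|\}$, and it always points toward the solution. Each example below keeps $q$ large in a different way. The block $x$ is a separate quadratic that prevents gradient descent from doing the same with a large step-size.

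### 4.3 Speedups by Dropout

**Theorem 3 (bounded overshoot).** Fix $p\in(0,1)$. For all large $\kappa$ there is a $\kappa$-hard function on $\mathbb R^4$ on which SGD with dropout rate $p$, batch-size $1$ and a suitable constant step-size satisfies
$$\mathbb E\|w_k\|^2\le c\exp\Big(-\frac{k}{c\sqrt\kappa}\Big)\|w_0\|^2\qquad\text{for all }w_0\text{ and }k.$$
The constants depend only on $p$.

Here $C=O(1)$ and $K=O(\sqrt{K_{\rm GD}})$, which matches Theorem 2(b). Each update of $q$ is nearly a reflection, so $|q|$ changes slowly and acts as a momentum variable.

**Theorem 4 (polynomial overshoot).** Fix $\alpha>0$. For all large $\kappa$ there is a $\kappa$-hard function in dimension $O(\kappa^\alpha)$ with the following property. For every batch-size $B$, there are a dropout rate and a constant step-size, with $\eta\le1/\beta$, such that
$$\mathbb E\|w_k\|^2\le\kappa^{32}\exp\Big(-\frac{k}{c\kappa^{\alpha}}\Big)\|w_0\|^2\qquad\text{for all }w_0\text{ and }k.$$
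The constants depend only on $\alpha$.

In this example $q$ is a chain of coordinates joined by steep one-sided penalties. Under dropout, a coordinate receives rare, large updates. Such an update can throw it much farther than the displacement that triggered it. The chain therefore amplifies the small noise coming from $y$ until that noise is large enough to move $y$.

We prove Theorems 3 and 4 in Appendices C and D.

**Remark.** Theorem 4 is the situation envisaged in [15]. Their batch-size bound equals $1$ on this problem, and dropout raises it to $n/(1+(1-p)(n-1))$. For our choice of $p$, this is at least $B$ whenever $n\ge2B$.

### 4.4 Optimality of the Trade-off

**Theorem 5 (Langevin noise).** There is a universal constant $c$ such that the following holds for all large $\kappa$ and all integers $K\in[c\log\kappa,\kappa]$. There is a $\kappa$-hard function in dimension $O(\kappa/K)$ on which SGD with Langevin noise, any batch-size and $\eta=1/\beta$ halves in $K$ rounds, with
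$$V=O(\kappa/K),\qquad C=O(1+\sqrt\kappa/K).$$
The noise level is proportional to $\|w_0\|$ in the first $\lfloor K/2\rfloor$ rounds, and zero afterwards.

We prove Theorem 5 in Appendix E. It shows that the first bound in Theorem 2(a) is tight throughout this range of $K$, and that the second is tight whenever also $K\le\sqrt\kappa$.

## 5 Conclusion and Open Problems

Diversity-inducing mechanisms can reduce the number of rounds on convex problems far below what exact gradients with a constant step-size achieve. With bounded overshoot, the largest possible speedup is quadratic. For $\eta\le1/\beta$, the largest possible speedup factor is of order $1+V$.

Our dropout examples need tuned step-sizes, and Theorem 3 uses batch-size one. It is open whether its rate can hold over a constant-factor range of step-sizes. Theorem 2 applies to quantization, but we have given no matching example for it. We also do not know whether $C^3$ can be replaced by $C^2$ in Theorem 2(b).

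# Appendix

## A Proof of Theorem 2

Translate so that $w^*=0$ and $F(0)=0$, and write $g_k=\nabla F(w_k)$.

**Lemma 2.** Suppose that an unbiased method halves in $K$ rounds, and that for some $A>0$ and every $w_0$,
$$\eta\sum_{k<K}\mathbb E\langle g_k,w_k\rangle\le A\|w_0\|^2 .$$
Then $F(w)\ge\|w\|^2/(16A\eta K)$ for every $w$.

*Proof.* By (1) and Jensen's inequality,
$$\eta\sum_{k<K}\mathbb E\langle g_k,w_0\rangle=\langle w_0-\mathbb Ew_K,w_0\rangle\ge\tfrac12\|w_0\|^2 .$$
Convexity and $F(w_k)\ge0$ give $F(4Aw_0)\ge\langle g_k,4Aw_0-w_k\rangle$. Taking expectations and summing,
$$\eta K\,F(4Aw_0)\ge(2A-A)\|w_0\|^2 .$$
Now set $w_0=w/(4A)$. ∎

**(a)** Co-coercivity gives $\|\nabla F(w)\|^2\le\beta\langle\nabla F(w),w\rangle$. Hence
$$\|w-\eta\nabla F(w)\|^2\le\|w\|^2-\eta\langle\nabla F(w),w\rangle. \tag{3}$$
Adding the noise variance and telescoping shows that Lemma 2 applies with $A=1+V$.

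Since $\langle\nabla F(w),w\rangle\ge F(w)$, inequality (3) now shows that a gradient step multiplies $\|w\|^2$ by at most $1-1/(16AK)$. Thus $K_{\rm GD}\le\lceil16AK\ln4\rceil\le24AK$.

Finally, $\mathbb E\|\xi_k\|^2\le\mathbb E\|w_{k+1}\|^2$, so $V=C^2K$ is a valid noise budget. This gives the second bound.

**(b)** By (1) and Cauchy–Schwarz,
$$\eta\,\mathbb E\langle g_k,w_k\rangle=\mathbb E\langle w_k-w_{k+1},w_k\rangle\le2C^2\|w_0\|^2 .$$
So Lemma 2 applies with $A=2C^2K$.

The first round gives $\eta\|\nabla F(w_0)\|=\|w_0-\mathbb Ew_1\|\le2C\|w_0\|$ for every $w_0$. Integrating along rays, $F(u)\le\frac b2\|u\|^2$ with $b=2C/\eta$.

For $g=\nabla F(w)$, put $u=g/b$ in $F(u)\ge F(w)+\langle g,u-w\rangle$. This gives $\langle g,w\rangle\ge F(w)+\|g\|^2/(2b)$. Therefore
$$\|w-g/b\|^2\le\|w\|^2-\frac2bF(w)\le\Big(1-\frac1{32C^3K^2}\Big)\|w\|^2,$$
and $K_{\rm GD}\le\lceil32C^3K^2\ln4\rceil\le46C^3K^2$.

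**(c)** The gradient is affine, so $\mathbb Ew_k$ is the gradient descent iterate with step-size $\eta$. Apply Jensen's inequality. ∎

## B Preliminaries for the Examples

### B.1 Proof of Lemma 1

With $t=1/(1+\theta)$, the expression in braces is $\|q\|^2/t+a^2y^2/(1-t)$. It is jointly convex in $(y,q,t)$, so its minimum over an interval of $t$ is convex.

The stated $\theta$ is a minimizer. At each point, $\Phi$ is therefore touched from above by a quadratic with Hessian at most $2I$. A convex function with this property is differentiable and $2$-smooth, and its gradient is that of the touching quadratic.

For (2), note that $\theta\|q\|$ is $a|y|$ clipped to $[a^2\|q\|,\|q\|]$. Likewise, $a^2|y|/\theta$ is $a\|q\|$ clipped to $[a^2|y|,|y|]$. ∎

### B.2 A Criterion for Slow Convergence

**Lemma 3.** Suppose that nonnegative sequences satisfy
$$Q_{k+1}\le(1-s)Q_k+\zeta Y_k,\qquad Y_{k+1}\ge(1-\iota)Y_k-\zeta Q_k,$$
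where $0<s\le1$, $\zeta,\iota\ge0$ and $\chi:=\iota+2\zeta^2/s\le s/2$. Then $Y_k\ge(1-\chi)^k(Y_0-2\zeta Q_0/s)$.

*Proof.* Let $Z_k=Y_k-2\zeta Q_k/s$. Then
$$Z_{k+1}\ge(1-\chi)Y_k-(1-s/2)\,2\zeta Q_k/s\ge(1-\chi)Z_k,$$
and $Y_k\ge Z_k$. ∎

### B.3 Dropout on a Quadratic Block

When all the losses equal $F$, dropout changes coordinate $\ell$ by $-\gamma N_\ell\,\partial_\ell F$. The $N_\ell$ are independent copies of $N\sim\mathrm{Bin}(B,1-p)$. We say that coordinate $\ell$ is *hit* $N_\ell$ times.

Consider a separate block $\frac12x^\top Hx$, and let $g=Hx$ and $\mu=\mathbb EN$. Expanding the square, the next iterate $x'$ satisfies
$$\mathbb E[x'^\top Hx']=x^\top Hx-2\gamma\mu\|g\|^2+\gamma^2\mu^2g^\top Hg+\gamma^2\operatorname{Var}(N)\sum_\ell H_{\ell\ell}g_\ell^2. \tag{4}$$

## C Proof of Theorem 3

Let $a=\sqrt{3/\kappa}\le p/1000$ and $\pi=1-p$. For $y,q\in\mathbb R$ and $x\in\mathbb R^2$, set
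$$F=\Phi(y,q)+a^2(y^2-yq+q^2)+\tfrac12x^\top Hx .$$
Here $H$ has eigenvalue $b=1+p/4$ on $(1,1)$ and eigenvalue $1/4$ on $(1,-1)$. Then $F$ is $a^2$-strongly convex and $3$-smooth, and
$$\partial_qF=(1+\theta+2a^2)q-a^2y,\qquad\partial_yF=hy-a^2q,\qquad h=3a^2+a^2/\theta .$$
Write $Y=|y|$ and $Q=|q|$.

### C.1 Gradient Descent

If $\eta\ge2/b$, then $|\bar x|$ never decreases. Otherwise $|1-\eta|\le1-\eta p/4$, and (2) gives
$$Q_{k+1}\le(1-\eta p/8)Q_k+2\eta aY_k,\qquad Y_{k+1}\ge(1-4\eta a^2)Y_k-2\eta aQ_k .$$
Lemma 3 applies with $\chi\le68\eta a^2/p$ and $2\zeta/s=32a/p$. Hence $F$ is $\kappa$-hard.

### C.2 Dropout

Take $\gamma=2-a$. The diagonal entries of $H$ equal $(b+1/4)/2$, so $\pi b+pH_{\ell\ell}\le1-p/8$. By (4), $x^\top Hx$ decreases in expectation by at least $\frac14\gamma\pi p\|Hx\|^2$. Thus $x$ converges in mean square at a rate depending only on $p$.

Let $Q^+$ and $Y^+$ be the new absolute values of $q$ and $y$ if they are hit. The new value of $q$ is
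$$-(1-a+\gamma\theta+2\gamma a^2)\,q+\gamma a^2y .$$
By (2),
$$Q^+\le(1-a/2)Q+3aY,\qquad\text{and}\qquad Q^+\ge(1-a)Q+\tfrac32aY\ \text{ if }Q\ge aY. \tag{5}$$
We also have
$$Y^+\le Y\ \text{ if }Q\le4Y,\qquad\text{and}\qquad Y^+\le(1-a/2)Y+2a^2Q\ \text{ if }Q\ge Y. \tag{6}$$
In the first case, (2) gives $\gamma h\le1$ and $hY\ge aQ$. In the second, $a\le h\le1+3a^2$, so $|1-\gamma h|\le1-a/2$.

**Step 1: contraction in the cone $\{Q\ge Y\}$.** The cone is invariant:

- If $Y\le Q\le4Y$, the next $|q|$ is at least $Y$ and the next $|y|$ is at most $Y$.
- If $Q>4Y$, the next $|q|$ is at least $(1-a)Q$ and the next $|y|$ is at most $Q/2$.

In the cone, (5), (6) and convexity of the square give
$$(Q^+)^2\le(1-\tfrac a2)Q^2+18aY^2,\qquad(Y^+)^2\le(1-\tfrac a2)Y^2+8a^3Q^2 .$$
Hence $\Psi=Q^2+72Y^2$ contracts in conditional expectation by a factor $1-\pi a/4$ per round.

**Step 2: the region $aY\le Q<Y$.** By (5) and (6), the ratio $Q/Y$ does not decrease here. It increases by at least $a/2$ whenever $q$ is hit. The cone is therefore reached after at most $\lceil2/a\rceil$ hits of $q$.

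**Step 3: the region $Q<aY$.** Here $\theta=1$. Put
$$\rho=q/y\in(-a,a),\qquad \nu=\gamma(2+2a^2)-1\in[2,3],\qquad D(\rho)=1-\gamma a^2(4-\rho).$$
According as neither coordinate, only $y$, only $q$, or both are hit, the next ratio is
$$\rho,\qquad\frac{\rho}{D(\rho)},\qquad\gamma a^2-\nu\rho,\qquad\frac{\gamma a^2-\nu\rho}{D(\rho)} .$$
Since $0<D(\rho)^2\le1-4\gamma a^2$, each map is monotone on $(-a,a)$ with derivative of magnitude at least $1$. For the last two maps, the magnitude is at least $2$.

Two of the four outcomes differ by at least $a^4$. If $|\rho|\ge a^2/4$, take the first and second. Otherwise take the first and third.

Continue these two runs with the same subsequent hits. While both ratios lie in $(-a,a)$, their gap never decreases, and it at least doubles at each hit of $q$. So at least one run leaves $(-a,a)$ within $\lceil2/a\rceil$ hits of $q$. Each of the two initial outcomes has probability at least $\min\{p,\pi\}^2$, independently of the later hits.

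**Step 4: conclusion.** Let $\tau$ be the entry time of the cone. By Chebyshev's inequality, a window of $t=\lceil8/(\pi a)\rceil$ rounds contains at least $\lceil2/a\rceil$ hits of $q$ with probability at least $1/2$. Steps 2 and 3 give, from every state,
$$\mathbb P(\tau\le1+2t)\ge\tfrac14\min\{p,\pi\}^2 .$$
By the Markov property, $\mathbb P(\tau>k)\le c\,e^{-ak/c}$, where $c$ depends only on $p$.

Before time $\tau$ we have $Q<Y\le Y_0$. Together with (5) and (6), this gives $\Psi\le74\|w_0\|^2$ up to and including time $\tau$. By Step 1,
$$\mathbb E\Psi_k\le74\|w_0\|^2\Big(\mathbb P(\tau>k/2)+(1-\pi a/4)^{k/2}\Big).$$
Since $a=\sqrt{3/\kappa}$, the theorem follows. ∎

## D Proof of Theorem 4

### D.1 Construction

Choose an integer $J\ge4$ with $64/(2J+7)\le\alpha$. Define $\delta$ by $\kappa=\delta^{-2J-7}$. Throughout, $\delta$ is sufficiently small in terms of $J$, and $c_1,c_2,\dots$ are positive constants depending only on $J$. Set
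$$a=\delta^J,\qquad m=3J+2,\qquad M=\delta^{-3},\qquad\rho_j=10^{m+1-j}\delta\quad(0\le j\le m).$$

The coordinates on which dropout acts are $v_1,v_2,q_1,\dots,q_m$ and $x\in\mathbb R^{\lceil4\delta^{-6}\rceil}$. Put
$$y=\frac{v_1+v_2}{\sqrt2},\qquad q_0=\frac{v_1-v_2}{\sqrt2},\qquad q=(q_0,\dots,q_m).$$
Let $H$ have eigenvalue $\delta^{-6}$ on the all-ones vector and $1/4$ on its orthogonal complement. With $W(s,t)=\frac12[s-t]_+^2+\frac12[-s-t]_+^2$, define
$$F=\delta\Phi(y,q_m)+\frac{\delta a^2}2y^2+\sum_{j=0}^m\frac{1-\rho_j}2q_j^2+\delta\sum_{j=1}^mW(q_{j-1},Mq_j)+\frac12x^\top Hx .$$
The part not involving $x$ is $O(\delta^{-5})$-smooth. So $F$ is $\delta^{-6}$-smooth and $\delta a^2$-strongly convex, and the ratio of these constants is $\kappa$.

We have $\partial_sW=\omega s$ for some $\omega=\omega(s,t)\in[0,2]$. Put $P_0=0$ and $P_j=-\partial_tW(q_{j-1},Mq_j)$. Then
$$P_j=\big[\,|q_{j-1}|-Mq_j\big]_+\ \text{ if }q_j\ge0,\qquad |q_{j-1}|+M|q_j|\le P_j\le|q_{j-1}|+2M|q_j|\ \text{ if }q_j<0 .$$
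By Lemma 1,
$$\partial_yF=hy,\qquad\partial_{q_j}F=(1-r_j)q_j-\delta^{-2}P_j, \tag{7}$$
where the state-dependent coefficients satisfy
$$h=\delta(2a^2+a^2/\theta)\in[3\delta a^2,2\delta],\qquad r_j\in[\rho_j-2\delta,\rho_j]\subset[\rho_j/2,\rho_j].$$

### D.2 Gradient Descent

If $\eta\ge2\delta^6$, then $|\bar x|$ never decreases. Suppose $\eta<2\delta^6$.

For fixed $y$, the function $q\mapsto F$ is $\frac12$-strongly convex, $\eta^{-1}$-smooth and minimized at $0$. So each step multiplies $\|q\|$ by at most $1-\eta/2$. By (2), $|\partial_yF|\le\delta(a\|q\|+3a^2|y|)$.

Lemma 3 applies with $s=\eta/2$, $\zeta=\eta\delta a$ and $\iota=3\eta\delta a^2$. These give $\chi\le14/\kappa$ and $2\zeta/s=4\delta^{J+1}\le4\kappa^{-1/3}$. Hence $F$ is $\kappa$-hard.

### D.3 Amplification

Take $\gamma=1$ and $1-p=\mu/B$, where $\mu=\delta^{21}$. The mean step-size is $\mu\le1/\beta$.

For $j\ge1$, a *move on $q_j$* is a round in which $q_j$ is hit once and no other coordinate outside $x$ is hit. A move on $q_0$ is a round in which $v_1$ and $v_2$ are each hit once and no other coordinate outside $x$ is hit. By (7), a move acts as
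$$q_j\leftarrow r_jq_j+\delta^{-2}P_j .$$
A move on $q_0$ also multiplies $y$ by $1-h$.

**Lemma 4.** Let $1\le j\le m$. Suppose that $X=|q_{j-1}|>0$ and $P_{j-1}=0$. There is a sequence of at most eight moves after which $q_j\ge X/\delta$ and $P_j=0$. At most one of them is on $q_{j-1}$, and the others are on $q_j$.

*Proof.* We never increase $|q_{j-1}|$, so $q_j\ge X/\delta$ implies $P_j=0$. If $q_j\ge X/\delta$ already, we are done.

If $q_j<0$, one move gives
$$q_j\leftarrow r_jq_j+\delta^{-2}P_j\ge-|q_j|+\delta^{-2}(X+M|q_j|)\ge X/\delta .$$

Otherwise $0\le Mq_j<\delta^{-4}X$. While $Mq_j>X$, we have $P_j=0$, and a move multiplies $q_j$ by a positive factor at most $10^{m+1}\delta$. So at most five moves give $0\le Mq_j\le X$. If now $P_j\ge\delta X$, one further move finishes the proof.

It remains to treat $(1-\delta)X<Mq_j\le X$. Make a move on $q_{j-1}$. Since $P_{j-1}=0$, this gives $\rho_{j-1}X/2\le|q_{j-1}|\le X/2$, and hence $P_j=0$. A move on $q_j$ then gives $0\le Mq_j\le\rho_jX$. At this point
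$$P_j\ge(\rho_{j-1}/2-\rho_j)X=4\rho_jX\ge\delta X,$$
and one further move on $q_j$ finishes the proof. ∎

Write $v=(v_1,v_2)$ and
$$\mathcal D=\langle\nabla_vF,v\rangle=hy^2+(1-r_0)q_0^2\ge0 .$$

**Lemma 5.** From every state, there is a sequence of at most $8m+1$ hit patterns on $(v_1,v_2,q_1,\dots,q_m)$ that leads to $\mathcal D\ge\frac\delta8\|v^{\rm start}\|^2$. Each pattern is a single hit, except for at most one move on $q_0$.

*Proof.* If $|q_0|\ge|y|$, the empty sequence works. Otherwise scale so that $|y|=1$, which is allowed because $\nabla F$ is positively homogeneous. Then $\|v^{\rm start}\|^2\le2$.

If $|q_0|<h/4$, hit $v_1$ once. This changes both $y$ and $q_0$ by $-\frac12(hy+(1-r_0)q_0)$, so the new $|q_0|$ is at least $h/4$. In either case we now have $|q_0|\ge\delta a^2/2$.

Apply Lemma 4 for $j=1,\dots,m$ in turn. At the end,
$$q_m\ge\tfrac12\delta^{1-m}a^2\ge2/a .$$
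The value of $y$ has changed at most twice, each time by $O(\delta)$, so $1/2\le|y|\le2$. By (2), $h\ge\delta$. Hence $\mathcal D\ge\delta/4$. ∎

### D.4 Convergence of $v$

By (7), $\|\nabla_vF\|^2\le\mathcal D$. Also $\mathbb EN^2\le\mu+\mu^2\le3\mu/2$. In every state, therefore,
$$\mathbb E\|v'\|^2=\|v\|^2-2\mu\mathcal D+\mathbb E[N^2]\,\|\nabla_vF\|^2\le\|v\|^2-\tfrac\mu2\mathcal D. \tag{8}$$

Call a round *active* if it hits a coordinate outside $x$. This has probability between $\mu/2$ and $(m+2)\mu$. A specified single hit has probability at least $\mu/2$, and a move on $q_0$ has probability at least $\mu^2/2$.

The patterns of successive active rounds are i.i.d. and independent of the times of those rounds. So the first active rounds follow the sequence of Lemma 5 with probability at least $c_1\mu$. Independently, by Markov's inequality, they occur within $t=\lceil4(8m+1)/\mu\rceil$ rounds with probability at least $1/2$.

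Using superscripts for time, we obtain
$$\sum_{k\le t}\mathbb E\mathcal D^{(k)}\ge c_2\mu\delta\|v^{(0)}\|^2 .$$
By (8), $\mathbb E\|v\|^2$ is nonincreasing, and it contracts by a factor $1-c_3\mu^2\delta$ every $t+1$ rounds. Hence
$$\mathbb E\|v^{(k)}\|^2\le2e^{-\nu k}\|v^{(0)}\|^2,\qquad\nu=c_4\mu^3\delta=c_4\delta^{64}\le\mu/8. \tag{9}$$

### D.5 Convergence of the Remaining Coordinates

Let $\psi(z)=[z]_+^2+32\delta^{-10}[-z]_+^2$. Fix $j\ge1$, put $X=|q_{j-1}|$, and suppose that $q_j$ is hit $N$ times.

If $N=1$, the new value satisfies
$$0\le q_j'\le r_j[q_j]_++2\delta^{-5}[-q_j]_++\delta^{-2}X,$$
so $\psi(q_j')\le\frac14\psi(q_j)+2\delta^{-4}X^2$.

If $N\ge2$, then $|q_j'|\le3N\delta^{-5}(|q_j|+X)$, so $\psi(q_j')\le576N^2\delta^{-20}(\psi(q_j)+X^2)$.

We have $\mu/2\le\mathbb P(N=1)\le\mu$ and $\mathbb E[N^2;N\ge2]\le2\,\mathbb E[N(N-1)]\le2\mu^2$. Since $\mu=\delta^{21}$, these bounds give
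$$\mathbb E\psi(q_j')\le(1-\mu/4)\psi(q_j)+q_{j-1}^2 .$$

Starting from (9), induction on $j$ and $k$ yields
$$\mathbb E\psi\big(q_j^{(k)}\big)\le A_je^{-\nu k}\|w_0\|^2\quad(j\ge1),\qquad A_0=2,\quad A_j=32\delta^{-10}+8A_{j-1}/\mu .$$
Thus $\sum_jA_j=O(\delta^{-21m-10})=o(\kappa^{32})$.

Finally, $H_{\ell\ell}\le1/2$ and $\operatorname{Var}(N)\le\mu$. By (4), $x^\top Hx$ contracts in expectation by a factor $1-\mu/4$ per round. So $\mathbb E\|x^{(k)}\|^2\le4\delta^{-6}e^{-\nu k}\|w_0\|^2$.

Adding the blocks and using $\delta^{-64}\le\kappa^\alpha$ proves the theorem. ∎

## E Proof of Theorem 5

Let $a=\sqrt{3/\kappa}$, $R=\|w_0\|$ and $K_1=\lfloor K/2\rfloor$. We may assume $K_1\ge250$. Set
$$r=\frac{4000R}{aK_1},\qquad D=\Big\lceil\frac{16\cdot4000^2}{a^2K_1}\Big\rceil=O(\kappa/K).$$
For $y,x\in\mathbb R$ and $q\in\mathbb R^D$, define
$$F=\Phi(y,q)+\tfrac{a^2}2\big(y^2+\|q\|^2\big)+\tfrac32x^2 .$$
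This function is $a^2$-strongly convex and $3$-smooth.

### E.1 Gradient Descent

If $\eta\ge2/3$, then $|x|$ never decreases. Otherwise each step multiplies $\|q\|$ by at most $1-\eta/2$, and $|\partial_yF|\le a\|q\|+3a^2|y|$. Lemma 3, with $s=\eta/2$, $\zeta=\eta a$ and $\iota=3\eta a^2$, shows that $F$ is $\kappa$-hard.

### E.2 Langevin Noise

Take $\eta=1/3$. Choose the noise level so that $\xi_k\sim\mathcal N(0,\sigma^2I)$ for $k<K_1$, with $\sigma^2=r^2/D$, and $\xi_k=0$ afterwards. Then $K_1\sigma^2\le R^2/16$. The noise budget is
$$V=K_1(D+2)\sigma^2/R^2=O(\kappa/K).$$

**The blocks $q$ and $x$.** A gradient step multiplies $q$ by a number in $[0,2/3]$ and sends $x$ to zero. Hence $\mathbb E\|q_k\|^2\le R^2+2r^2$ and $\mathbb Ex_k^2\le R^2$ for all $k$, and $x_K=0$. For $K\ge c\log\kappa$ with $c$ large,
$$\mathbb E\|q_K\|^2\le(4/9)^{K_1}(R^2+2r^2)\le R^2/8 .$$

**The coordinate $y$.** A gradient step multiplies $y$ by $1-h/3\in[0,1]$, where $h=2a^2+a^2/\theta$. Thus
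$$\mathbb Ey_{k+1}^2\le\mathbb Ey_k^2-\tfrac13\mathbb E[h_ky_k^2]+\sigma^2\mathbf 1_{k<K_1}. \tag{10}$$
In particular $\mathbb Ey_k^2\le17R^2/16$. With the bounds on $q$ and $x$, this gives $C=O(1+r/R)=O(1+\sqrt\kappa/K)$.

A noisy round increases $\mathbb Ey_k^4$ by at most $6\sigma^2\mathbb Ey_k^2+3\sigma^4$, and a noiseless round does not increase it. So $\mathbb Ey_k^4\le2R^4$ throughout.

Let $1\le k\le K_1$. Given $w_{k-1}$, the variables $y_k$ and $q_k$ are independent. The projection of $q_k$ onto a hyperplane orthogonal to its conditional mean has squared norm distributed as $\sigma^2\chi^2_{D-1}$. By Chebyshev's inequality, $\|q_k\|\ge r/2$ with conditional probability at least $1/2$.

Put $b=ar/2=2000R/K_1\le8R$. By (2),
$$\mathbb E[h_ky_k^2]\ge\tfrac12\,\mathbb E\min\{b|y_k|,y_k^2\}.$$
For every $u\ge b$ we have $\min\{b|y|,y^2\}\ge\frac bu(y^2-y^4/u^2)$, as one checks separately for $|y|\le u$ and $|y|>u$. Taking $u=8R$ shows that
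$$\mathbb Ey_k^2>R^2/16\quad\Longrightarrow\quad\tfrac13\mathbb E[h_ky_k^2]\ge\frac{bR}{1536}.$$

If $\mathbb Ey_k^2>R^2/16$ held for all $1\le k\le K_1$, then (10) would give
$$\mathbb Ey_{K_1+1}^2\le\Big(\frac{17}{16}-\frac{2000}{1536}\Big)R^2<0 .$$
So $\mathbb Ey_k^2\le R^2/16$ for some such $k$, and (10) gives $\mathbb Ey_K^2\le R^2/8$. Adding the three blocks, $\mathbb E\|w_K\|^2\le R^2/4$. ∎
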